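# Identification of Conditional Effects of a Given Plan

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the effect of one specified plan, possibly adaptive and randomized, can be computed from a causal diagram and observational or experimental data, conditionally on evidence obtained while the plan is followed. Shpitser and Pearl solved this problem for plans that set variables to constants. Later completeness results for adaptive plans treat all plans that read given variables at once. We give a necessary and sufficient condition for each individual plan, payoff and conditioning event. Actions take finitely many values, and the other variables may be discrete or continuous. For plans given as decision trees over finite variables, we decide the condition in time $s^{O(\log s)}$, where $s$ is the input size. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor.

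## 1 Introduction

A causal diagram records which variables may influence one another directly and which may share a hidden cause. A *plan* replaces the mechanisms of some variables, called actions, by known rules that may read other variables and toss coins. The identification problem asks whether the diagram and the data determine what happens under the plan.

The simplest plan is a constant action $do(x)$. Its conditional effect $P_x(y|w)$ was treated in [Shpitser & Pearl, 2006b]. Their main theorem converts as many observations as possible into interventions, and shows that the remaining conditional distribution is identifiable exactly when the corresponding joint distribution is. This makes their algorithm **IDC** complete. The theorem has since been extended to experimental data with positive distributions [Kivva, Etesami, & Kiyavash, 2023] and to conjunctions of counterfactual events [Correa, Lee, & Bareinboim, 2021].

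Adaptive plans were the application that motivated **IDC**. Sufficient conditions for identifying their effects appear in [Pearl & Robins, 1995], [Tian, 2008] and [Dawid & Didelez, 2010]. Completeness results appear in [Shpitser & Sherman, 2018] and [Correa & Bareinboim, 2020]. These results work with the graph of the intervened system, so failure means that *some* plan with that graph has an unidentifiable effect. It does not settle the question for the plan one intends to use. Shpitser and Sherman point out that completeness may be lost when the plans are restricted.

In this paper we extend the theorem of Shpitser and Pearl from constant actions to every individual plan. We also allow any bounded payoff, any conditioning event of positive probability, and continuous covariates and outcomes. Theorem 1 gives the criterion and an identifying formula. Theorem 2 turns it into an algorithm that is quasi-polynomial for decision trees, and polynomial for constant actions and for complete tables. Theorem 3 gives a matching conditional lower bound.

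## 2 Motivation: Plans That Read the Same Tests

Consider a binary treatment $X$, an outcome $Y$ and two binary tests $Z_1,Z_2$, with diagram

$$X\to Y,\qquad Y\leftrightarrow Z_1\leftrightarrow Z_2\leftrightarrow X. \tag{1}$$

A plan $\pi(x|z_1,z_2)$ has effect $P_\pi(y)=\sum_{x,z}\pi(x|z)P_x(y,z)$. The distribution $P_x(y,z_1,z_2)$ is not identifiable. However, $P_x(y,z_1)=P(y,z_1|x)$ and $P_x(y,z_2)=P(y|x)P(z_2)$. So the plan $\pi(1|z)=(1+z_1+z_2)/4$ has the identifiable effect

$$P_\pi(y)=\sum_x\Big[\tfrac12P(y|x)+\tfrac{2x-1}{4}\big(P(y,Z_1=1|x)-P(y|x)P(Z_2=0)\big)\Big].$$

The plan $\pi(1|z)=(1+2z_1z_2)/4$ reads the same tests, and we will see that its effect is not identifiable.

Conditioning raises a second issue. In the diagram

$$X\to W\to Y,\qquad X\to Y,\qquad X\leftrightarrow W, \tag{2}$$

we have $P_x(y|w)=P(y|x,w)$ for each $x$, because the unknown factor $P_x(w)$ cancels. If $X$ is assigned by a fair coin, it no longer cancels. A complete criterion must therefore track both the interactions in a plan and the cancellations that the plan permits.

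## 3 Notation and Definitions

Let $G$ be a diagram on a finite set $V$, with directed and bidirected arcs and no directed cycle. For $C\subseteq V$, let $Pa(C)$ be the set of parents of members of $C$. A *sink* of $C$ is a member with no child in $C$. A nonempty set is *connected* if the bidirected arcs inside it connect it. The maximal connected subsets of $C$ are its *C-components*. Two sets are *separated* if they are disjoint and no bidirected arc joins them.

Each variable $i$ takes values in a standard Borel space with a reference probability measure $\mu_i$ that is not a point mass. On a finite space, $\mu_i$ has full support. Integrals are taken against the product of these measures, and functions that agree almost everywhere are identified. The operator $M_i$ averages over coordinate $i$, and $M_C=\prod_{i\in C}M_i$.

A *model* has independent hidden variables, one for each bidirected arc, and a bounded measurable conditional density $p_i(v_i|v_{Pa(i)},U_i)$ for each $i$. Here $U_i$ collects the hidden variables on the arcs at $i$. Put

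$$Q[C](v)=\mathbb E\prod_{i\in C}p_i(v_i|v_{Pa(i)},U_i).$$

This is the density of $C$ when all other variables are fixed by intervention. We require $Q[V]>0$, which implies $Q[C]>0$ for all $C$. The *data* are the functions $Q[A]$ for $A$ in a given family $\mathcal A$. Observational data correspond to $\mathcal A=\{V\}$.

Fix a set $X$ of finite-valued actions, with uniform reference measures, and let $N=V\setminus X$. A plan gives each action a known conditional distribution given other variables, in such a way that the resulting graph is acyclic. Let $\pi(v)$ be the product of these conditional probabilities. For a bounded payoff $u$ and an event $E$ of positive probability under the plan,

$$\mathbb E_\pi[u\mid E]=\frac{\langle \pi u1_E\rangle}{\langle\pi1_E\rangle},\qquad\text{where }\langle F\rangle=\int F\,Q[N].$$

Our results hold for all ratios of this form.

**Definition 1 (query)** *A query is a pair of bounded measurable weights $F_1,F_0$ such that $F_0\ge0$, $F_0\neq0$, and $F_1$ vanishes wherever $F_0$ does. Its value is $\langle F_1\rangle/\langle F_0\rangle$. It is identifiable if any two models with the same data give it the same value.*

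Throughout, the index $\varepsilon$ ranges over $\{0,1\}$.

## 4 Hedges and Computable Sets

We recall two operations from [Tian & Pearl, 2002]. If $i$ is a sink of $C$, then $Q[C\setminus\{i\}]=M_iQ[C]$. Also, $Q[C]$ is the product of $Q[S]$ over the C-components $S$ of $C$. Applying this factorization to initial segments of a topological order and telescoping gives $Q[S]=\prod_{i\in S}Q[C_{\le i}]/Q[C_{<i}]$.

**Definition 2 (computable set, hedge)** *A set is computable if each of its C-components can be obtained from a member of $\mathcal A$ by repeatedly deleting a sink or passing to a C-component. A hedge for a connected set $S$ is a connected set $H\supsetneq S$ all of whose sinks lie in $S$.*

Hedges were introduced in [Shpitser & Pearl, 2006a]. We use them one C-component at a time; see [Shpitser, 2023] for a correction to the original statement of the hedge criterion. The following facts are standard.

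**Lemma 1** *(a) The data determine $Q[C]$ for every computable $C$.*

*(b) If $C$ is computable, $C'\subseteq C$ and $Pa(C')\cap C\subseteq C'$, then $C'$ is computable.*

*(c) A connected set $S$ is computable if and only if some $A\in\mathcal A$ contains $S$ and contains no hedge for $S$. This can be tested in polynomial time.*

*Proof:* Part (a) follows from the two operations.

For (b), $C'$ is reached from $C$ by deleting sinks one at a time. Deleting a sink $i$ replaces its C-component $S$ by the C-components of $S\setminus\{i\}$, and leaves the others unchanged.

For (c), a hedge for $S$ survives either operation whenever $S$ does. Conversely, start from $A\supseteq S$. Delete sinks outside $S$ and pass to the C-component containing $S$, until nothing changes. The result is either $S$ or a hedge for $S$. □

## 5 Identifiability of Conditional Effects of Plans

We first isolate the variables whose values are forced by the evidence and the plan together.

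**Definition 3 (pinned variable)** *A variable $i\in N$ is pinned if there is a value $w_i$ such that $F_0$ vanishes when $v_i\ne w_i$.*

Let $W$ be the set of pinned variables, and let $N_0=N\setminus W$. The event $v_W=w$ has positive measure. From now on we evaluate weights and factors $Q[C]$ at $v_W=w$ and integrate over the other coordinates. This multiplies $\langle F_0\rangle$ and $\langle F_1\rangle$ by the same positive constant.

Next we decompose the weights into interactions, as in [Hoeffding, 1948]. For $T\subseteq N_0$, let

$$\Pi_T=\prod_{i\in T}(I-M_i)\prod_{i\in N_0\setminus T}M_i .$$

These are mutually orthogonal projections whose sum is the identity. Let $D(T)$ consist of $T\cup W$ and its ancestors in the subgraph on $N$. Let $X(T)=X\cap Pa(D(T))$. Only these actions can influence $T\cup W$, so we average over the others:

$$F^T=M_{X\setminus X(T)}\,\Pi_TF .$$

**Definition 4 (active set)** *A set $T\subseteq N_0$ is active for $F$ if $F^T\ne0$. It is active if it is active for $F_0$ or $F_1$. We write $R$ for the union of $D(T)$ over the active sets.*

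The empty set is active for $F_0$, so $W\subseteq R$.

**Definition 5 (frozen action)** *An action $k$ is frozen if there is a value $x_k^*$ such that $F_0^T$ and $F_1^T$ vanish when $x_k\neq x_k^*$, for every $T$ with $k\in X(T)$. Otherwise it is live.*

Every live action has a child in $R$. The *reduced weights* are

$$\bar F_\varepsilon=M_{\text{frozen}}\sum_TF_\varepsilon^T,$$

where $M_{\text{frozen}}$ averages over the frozen actions. They depend only on $R\setminus W$ and the live actions. Moreover, $\Pi_T\bar F_\varepsilon\ne0$ exactly when $F_\varepsilon^T\ne0$.

**Definition 6 (block)** *Take the subgraph of $G$ on $R$ and the live actions. Delete all arcs with an arrowhead at an action, and all directed arcs leaving a pinned variable. The components of the resulting graph, using arcs of both kinds, are the blocks. A block is hedged if it contains a non-computable C-component of $D(T)$ for some active $T$.*

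**Definition 7 (cancellation)** *Let $K$ be a union of blocks, and let $J$ be the union of the remaining blocks. We say that $K$ cancels if*

$$\bar F_1=F_1'\,h,\qquad\bar F_0=F_0'\,h,$$

*where $h$ depends only on coordinates in $K$, and $F_0',F_1'$ depend only on coordinates in $J$.*

All these notions depend on the diagram, the family $\mathcal A$ and the weights alone. For a union of blocks $B$, write $Q^*[B]$ for $Q[B\cap N]$ with each frozen action set to its value $x_k^*$. Every parent of a member of $B\cap N$ is pinned, frozen or in $B$. Hence $Q^*[B]$ depends only on coordinates in $B$.

**Lemma 2** *(a) If $B$ is a union of blocks and $T\subseteq R\setminus W$, then*

$$D(T)\cap B=D(T\cap B)\cap B,\qquad X(T)\cap B=X(T\cap B)\cap B.$$

*(b) With $\beta$ ranging over the blocks,*

$$\langle F_\varepsilon\rangle=\sum_T\int F_\varepsilon^T\,Q[D(T)]=\int\bar F_\varepsilon\prod_\beta Q^*[\beta]. \tag{3}$$

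*Proof:* Each member of $D(T)$ has a directed path in $D(T)$ to $T\cup W$ on which only the last vertex can be pinned. This path stays in one block. All children in $R$ of a live action lie in that action's block. Together these facts give (a).

For (b), expand $F_\varepsilon=\sum_T\Pi_TF_\varepsilon$. In the term for $T$, integrate out $N\setminus D(T)$ sink by sink. The remaining factor $Q[D(T)]$ involves no action outside $X(T)$, which gives the first equality.

By Definition 5, we may now set the frozen actions to their values in $Q[D(T)]$, and then average $F_\varepsilon^T$ over them. Restoring the variables in $R\setminus D(T)$ gives $\int\bar F_\varepsilon Q[R]$ with frozen values substituted in $Q[R]$. This last factor splits over the blocks, since no bidirected arc inside $R$ joins different blocks. □

We can now state the main result.

**Theorem 1 (block hedge criterion)** *A query is identifiable if and only if some union $K$ of blocks cancels and contains every hedged block. In that case, with $J$ the union of the remaining blocks, its value is*

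$$\frac{\sum_{T\subseteq J}\int F_1^T\,Q[D(T)\cap J]}{\sum_{T\subseteq J}\int F_0^T\,Q[D(T)\cap J]}, \tag{4}$$

*where the sums run over active sets, and every set $D(T)\cap J$ that occurs is computable.*

*Proof:* Suppose such a $K$ exists. By (3), the value of the query is

$$\int F_1'Q^*[J]\Big/\int F_0'Q^*[J].$$

Since $\int\bar F_0=\int F_0>0$, we have $\int h\ne0$. So the value also equals $\int\bar F_1Q^*[J]\big/\int\bar F_0Q^*[J]$.

Expand the reduced weights over active sets. A term whose set $T$ meets $K$ integrates to zero. In a term with $T\subseteq J$, integrate out $(J\cap N)\setminus D(T)$ and undo the averaging over frozen actions. This gives (4).

Each C-component of $D(T)\cap J$ is a C-component of $D(T)$ lying in a block that is not hedged. It is therefore computable, and Lemma 1(a) shows that the data determine (4).

Necessity is proved in the Appendix. □

Without conditioning, the criterion takes a simpler form.

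**Corollary 1** *The effect $\mathbb E_\pi[u]$ is identifiable if and only if $D(T)$ is computable for every set $T$ active for $\pi u$, where $W=\emptyset$.*

*Proof:* Up to a known constant, the effect is the value of the query $(\pi u,1)$. Nothing is pinned, and $\bar F_0=1$ forces $h$ to be constant. Every block contains a member of an active set, and $\bar F_1$ depends on that member. So only the empty union cancels. □

In diagram (1), the only non-computable set $D(T)$ is $\{Y,Z_1,Z_2\}$. Thus $P_\pi(y)$ is identifiable exactly when $\pi(1|z_1,z_2)$ is a function of $z_1$ plus a function of $z_2$. The same holds for tests with values in $[0,1]$ and Lebesgue reference measure. Treating with probability $(z_1+z_2)/2$ has an identifiable effect, while treating when $z_1+z_2>1$ does not.

In diagram (2), a constant action is frozen. The blocks are $\{W\}$ and $\{Y\}$, and the hedged block $\{W\}$ cancels. Under a fair coin, $X$ is live and the only block is $\{X,W,Y\}$. It is hedged and does not cancel, so $P_\pi(y|w)$ is not identifiable.

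## 6 An Algorithm and a Matching Lower Bound

In this section all variables are finite, with uniform reference measures. A *rule* is the indicator of an assignment to some of the variables. The input consists of $G$, $\mathcal A$, the state spaces, and a query

$$F_\varepsilon=\sum_{\ell=1}^mc_{\varepsilon\ell}\,r_\ell,$$

with rules $r_\ell$, rational coefficients, and $c_{0\ell}\ge0$. Let $s$ be the input size. Suppose, for example, that a plan is a decision tree that reads values, tosses coins and sets actions. Then $P_\pi(y|w)$ has this form with at most two rules per leaf.

A variable in $N$ is pinned exactly when all rules with $c_{0\ell}>0$ assign it the same value. After substituting the pinned values, let $T_\ell\subseteq N_0$ be the set of non-action variables that $r_\ell$ mentions. Put $d=\max_\ell|T_\ell|$.

There can be exponentially many active sets, but we need only the maximal ones. Call $T$ a *candidate* if, for some $\ell$, we have $T\subseteq T_\ell$ and $|T_\ell\setminus T|\le\log_2m$.

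**Lemma 3** *If $F$ is a linear combination of $r_1,\dots,r_m$, then every maximal set active for $F$ is a candidate.*

*Proof:* Let $T$ be maximal, and put $\psi=M_{X\setminus X(T)}F$. For $T'\supsetneq T$ we have $X(T')\supseteq X(T)$ and $F^{T'}=0$, so $\Pi_{T'}\psi=0$. Therefore

$$\prod_{i\in T}(I-M_i)\,\psi=F^T.$$

Fix values of $T$ and $X(T)$ at which the right side is nonzero. As a function of $N_0\setminus T$, the right side is now a nonzero constant. On the left, rules with $T\not\subseteq T_\ell$ are annihilated. Each other rule becomes a multiple of the indicator of an assignment to $T_\ell\setminus T$.

These at most $m$ assignments must cover the space, so one has measure at least $1/m$. Its measure is also at most $2^{-|T_\ell\setminus T|}$. □

To test cancellation, we use the product structure of the blocks. For a union of blocks $B$, let $\mathcal N_B$ be the sum, over $T\subseteq B\cap N_0$, of the spaces of functions of $T\cup(X(T)\cap B)$ that have mean zero in each coordinate of $T$. Write $\mathcal N$ for this space when $B$ is the union of all blocks. Lemma 2(a) gives

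$$\mathcal N=\bigotimes_\beta\mathcal N_\beta. \tag{5}$$

By construction, $\bar F_\varepsilon$ is the orthogonal projection of $F_\varepsilon$ onto $\mathcal N$.

Let $r_{\ell\beta}$ be the part of $r_\ell$ that concerns block $\beta$. Let $\omega_\ell$ be the mean of the part outside all blocks. Define an $m\times m$ matrix by

$$\Gamma_\beta(\ell,\ell')=\sum_T\int r_{\ell\beta}^T\,r_{\ell'\beta}^T,$$

where $T$ ranges over the candidates for $r_{1\beta},\dots,r_{m\beta}$. Let $\gamma_{\ell\beta}$ be its $\ell$th column. With a vector $y_\beta$ of $m$ indeterminates for each block, put

$$\Phi_\varepsilon(y)=\sum_\ell c_{\varepsilon\ell}\,\omega_\ell\prod_\beta(\gamma_{\ell\beta}\cdot y_\beta).$$

> function **PLAN-IDC**($F_1,F_0,\mathcal A,G$)
>
> OUTPUT: An expression for the query in terms of the data, or **FAIL**.
>
> 1. Find the pinned variables and substitute their values.
> 2. Using the candidates, find $R$, the frozen actions, the blocks and the hedged blocks.
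> 3. Let $K$ be the union of the blocks $\beta$ such that $\Phi_1/\Phi_0$ does not depend on $y_\beta$.
> 4. If $K$ contains every hedged block, return (4), with its sums left symbolic. Otherwise return **FAIL**.

Figure 1: An identification algorithm for a given plan.

**Theorem 2 (soundness and completeness)** *The algorithm in Fig. 1 returns a correct expression if the query is identifiable, and fails otherwise. It runs in time*

$$s^{O(1)}\min\{2^d,\ (d+1)^{\log_2m}\}.$$

*Proof:* There are at most $m\min\{2^d,(d+1)^{\log_2m}\}$ candidates. Rules are product functions, and the map $F\mapsto F^T$ acts one coordinate at a time. Hence $\int r_\ell^Tr_{\ell'}^T$ is a product of one-variable integrals. We can thus compute $\int(F^T)^2$, and test whether $T$ is active, in polynomial time.

*Line 2.* The maximal active sets determine $R$. To test whether $k$ is frozen at $a$, we ask whether some $F_\varepsilon1_{\{x_k=b\}}$ with $b\neq a$ has an active set $T$ with $k\in X(T)$. The property $k\in X(T)$ passes to supersets, so candidates suffice by Lemma 3. This gives the blocks. By Lemma 1(b), if $D(T)\cap\beta$ is not computable and $T\subseteq T'$, then $D(T')\cap\beta$ is not computable either. So the active candidates reveal all hedged blocks.

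*Meaning of line 3.* The matrix $\Gamma_\beta$ is positive semidefinite. By Lemma 3, a vector $c$ lies in its kernel exactly when $\sum_\ell c_\ell r_{\ell\beta}$ has no active set, that is, has zero projection onto $\mathcal N_\beta$. Thus the vectors $\gamma_{\ell\beta}$ satisfy exactly the same linear relations as the projections of the $r_{\ell\beta}$.

By (5), a union of blocks therefore cancels exactly when $\Phi_0$ and $\Phi_1$ factor in the corresponding way. In that case their ratio does not depend on those blocks.

Conversely, both polynomials are homogeneous of degree one in each $y_\beta$. Their greatest common divisor consequently involves some set of blocks, and the cofactors involve only the others. The cofactor in $\Phi_0$ involves all the others, and a fraction in lowest terms depends on every variable in its denominator. So line 3 finds the largest union that cancels. Correctness now follows from Theorem 1.

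*Cost of line 3.* Let $y'$ be $y$ with $y_\beta$ replaced by fresh indeterminates. We must test whether

$$\Phi_1(y)\Phi_0(y')-\Phi_1(y')\Phi_0(y)=0.$$

The left side is a sum of $2m^2$ terms. Each is a product, over the blocks, of quadratic forms in disjoint sets of variables. The sum of the squares of its coefficients is therefore a sum of $4m^4$ products of inner products of quadratic forms. It can be computed exactly in polynomial time. □

The running time is always $s^{O(\log s)}$. It is polynomial for a bounded number of rules, which includes every query $P_x(y|w)$. It is also polynomial for complete tables, where $m\ge2^d$.

The Exponential Time Hypothesis (ETH) asserts that 3-SAT needs time exponential in the number of variables. By the sparsification lemma [Impagliazzo, Paturi, & Zane, 2001], it implies that formulas with $c$ clauses cannot be decided in time $2^{o(c)}$.

**Theorem 3 (lower bound)** *Under ETH, identifiability of $P_\pi(Y=1)$ cannot be decided in time $s^{o(\log s)}$. This holds for binary variables, observational data, and a single action chosen by a randomized decision tree.*

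*Proof:* We begin with a standard grouping of clauses. Divide the $c$ clauses of a 3-CNF formula into $k\le\lceil\sqrt c\rceil$ groups of at most $\lceil\sqrt c\rceil$ clauses. Form an undirected graph with one part per group. The part contains two copies of each assignment to the group's variables that satisfies the group. Join vertices in different parts when their assignments conflict.

The formula is satisfiable exactly when some independent set meets every part. We may assume that all parts are nonempty and that there are edges $e_1,\dots,e_q$ with $q\ge1$.

The diagram has an action $X$, an outcome $Y$, and a test $Z_a$ for each vertex $a$. It also has a variable $Z_{a,j}$ whenever $a\in e_j$. The directed arcs are $X\to Y$ and $Z_{a,j}\to Z_a$. Form the layers

$$\{Y\},\quad\{Z_{a,1}:a\in e_1\},\quad\dots,\quad\{Z_{a,q}:a\in e_q\},\quad\{X\},$$

and put in all bidirected arcs between consecutive layers.

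Let $\chi_t(z)$ be $1$ if all tests in part $t$ equal $1$, let it be $-1$ if they all equal $0$, and let it be $0$ otherwise. The plan is

$$\pi(1|z)=\tfrac12\Big(1+\prod_{t=1}^k\chi_t(z)\Big).$$

A tree implements it by reading the parts in turn and tossing a fair coin as soon as one part is seen to be nonconstant. Its size is $O(2^k)$ times the number of tests. The whole instance can thus be built in time $2^{O(\sqrt c)}$.

With $\zeta_a=2z_a-1$, the function $\chi_t$ is proportional to $\prod_a(1+\zeta_a)-\prod_a(1-\zeta_a)$, where $a$ ranges over part $t$. Its interactions are therefore the odd subsets of that part. If $Y\notin T$, then $X(T)=\emptyset$, and averaging over $X$ makes $\pi$ constant. It follows that the sets active for $\pi1_{\{Y=1\}}$ are $\emptyset$, $\{Y\}$, and $\{Y\}\cup T'$, where $T'$ contains an odd number of tests from every part.

A C-component of $D(T)$ without $Y$ has either no parents or no incident bidirected arcs, so it has no hedge. For the C-component $S$ containing $Y$, the only possible hedge is $S\cup\{X\}$. This is a hedge exactly when $D(T)$ meets every intermediate layer, that is, when $T'$ is a vertex cover.

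The parts have even size. By Corollary 1, the effect is therefore unidentifiable exactly when some independent set has an odd number of vertices in every part. Such a set exists exactly when the formula is satisfiable. An algorithm running in time $s^{o(\log s)}$ would decide the formula in time $2^{o(c)}$. □

## 7 Connections to Existing Results

We first check that our criterion contains the one for constant actions.

**Corollary 2** *Let all variables be finite, and let $X,Y,W$ be disjoint. Take the ancestors of $Y\cup W$ in $G\setminus X$, delete the directed arcs leaving $W$, and let $J$ be the union of the components that meet $Y$. For any fixed $x,y,w$, the effect $P_x(y|w)$ is identifiable if and only if $J$ is computable.*

*Proof:* The pinned set is $W$, every action is frozen, and the active sets are the subsets of $Y$. So the components just described are the blocks. The reduced weights are proportional to $1_{\{v_Y=y\}}$ and $1$. A union of blocks therefore cancels exactly when it avoids $Y$. □

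Here $W\setminus J$ is the set of observations that rule 2 of $do$-calculus converts into interventions, and $J$ is the ancestral set of the remaining joint effect. Thus Corollary 2 is Theorem 6 of [Shpitser & Pearl, 2006b], in the form for positive distributions and experimental data given by [Kivva, Etesami, & Kiyavash, 2023].

For adaptive plans, no criterion based on graphs alone can play this role.

**Corollary 3** *No test that uses only the diagram, the outcome and the variables read by the plan is both sound and complete for individual plans. This holds even for strictly positive plans that depend on every variable they read.*

*Proof:* The two plans for diagram (1) in Section 2 give such a test the same input. The first is additive and the second is not, so only the first has an identifiable effect. □

In particular, the tests of [Tian, 2008] and [Shpitser & Sherman, 2018] reject some plans whose effects are identifiable. This is consistent with their completeness for unrestricted classes of plans.

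Linear conditions for identification are known in other settings. Under unconfoundedness, identifiable counterfactual risks are characterized by additivity of the loss [Koch & Imai, 2025]. In instrumental variable models, identifiable local means are characterized by a row-space condition [Goff, 2024].

Our proofs also borrow several ideas. Coordinates indexed by connected sets follow [Drton & Richardson, 2008] and [Evans & Richardson, 2019]. The spanning-tree construction in Lemma 5 adapts the parity models of [Shpitser & Pearl, 2006a] and the perturbation argument of [Evans, 2018]. Logarithmic bounds like Lemma 3 are familiar in polynomial identity testing [Agrawal, Saha, & Saxena, 2013].

## 8 Conclusions

We have characterized identifiability of the conditional effect of every individual plan. The interactions in the weights determine which hedges matter, and those hedges are harmless exactly when their blocks cancel. For decision trees we gave a quasi-polynomial algorithm, which is optimal under ETH up to the constant in the exponent.

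Our results assume finite-valued actions and evidence of positive probability. They do not cover plans that read the value an action would naturally have taken before overriding it. These cases remain for future work.

## Appendix

We prove necessity in Theorem 1. Until the final step, all variables are finite.

Let $\theta_i(a|p)$ denote the probability that variable $i$ takes value $a$ when its parents take values $p$. We call $\theta_i(\cdot|p)$ a *row*. In a model, the table $\theta_i$ is random, being a function of $U_i$. Put $\eta_i(a|p)=\theta_i(a|p)-\mu_i(a)$. Each row of $\eta_i$ sums to zero, so omitting one entry per row gives free coordinates $\eta_{i,\alpha}$.

Let $L_C$ be the span of the monomials $\prod_{i\in C}\eta_{i,\alpha_i}$, and let $L=\bigoplus_{C\subseteq V}L_C$. The *supports* of $f\in L$ are the sets $C$ for which its $L_C$-component is nonzero. For a function $\varphi$ of $v_{C\cup Pa(C)}$, define

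$$e_C(\varphi)=\sum_{v_{C\cup Pa(C)}}\varphi(v)\prod_{i\in C}\theta_i(v_i|v_{Pa(i)}).$$

Its supports are subsets of $C$.

For pinned $i$, let $\nu_i$ be a point mass at some value other than $w_i$. For all other $i$, let $\nu_i=\mu_i$. Call $\varphi$ *centered* if it has $\nu_i$-mean zero in coordinate $i$ for every sink $i$ of $C$. We need two lemmas.

**Lemma 4** *(a) If $\varphi$ is centered and nonzero, then $C$ is a support of $e_C(\varphi)$. Consequently, if all $\varphi_C$ are centered, the maximal supports of $\sum_Ce_C(\varphi_C)$ are the maximal sets $C$ with $\varphi_C\ne0$.*

*(b) Every $e_C(\varphi)$ is the sum of a term $e_C(\varphi')$ with $\varphi'$ centered and terms $e_{C\setminus\{i\}}(\varphi_i)$ with $i$ a sink of $C$.*

*Proof:* The $L_C$-component is obtained by replacing $\theta$ with $\eta$. Group its terms by the value of $v_{Pa(C)}$. Different groups use different tuples of rows, so they share no monomial.

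Choose $v$ with $\varphi(v)\ne0$. In its group, each non-sink contributes a fixed nonzero linear form. The remaining factor equals $\varphi(v)$ when the relevant row of $\eta_i$ is set to $\delta_{v_i}-\nu_i$ for each sink $i$. So the group is nonzero, which proves (a).

For (b), center $\varphi$ in each sink in turn. Each function subtracted is constant in some sink $i$, and summing over $v_i$ removes the factor $\theta_i$. □

**Lemma 5** *Let $f_0,f_1\in L$. Suppose that $\mathbb Ef_0>0$ in every model, and that the data determine $\mathbb Ef_1/\mathbb Ef_0$. Then $f_\varepsilon=f_\varepsilon'g$ for some $f_0',f_1',g\in L$ with the following properties.*

1. *The set $J_0$ of vertices occurring in $f_0'$ or $f_1'$ is separated from the set $K_0$ of vertices occurring in $g$.*
2. *Every maximal support of $f_0'$, and every maximal support of $f_1'$, is computable.*

*Proof:* We construct coordinates that can be varied independently, such that the data depend on only some of them.

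*Coordinates.* For each connected $S$, choose a set $\mathcal B_S$ of polynomials in $L$, with supports inside $S$, whose $L_S$-components form a basis of $L_S$. If $S$ is computable, include a basis of $\{e_S(\varphi):\varphi\text{ centered}\}$. Lemma 4(a) makes this possible. Call these included elements *visible*.

Consider all products $b_1\cdots b_j$, where $b_l\in\mathcal B_{S_l}$ and the $S_l$ are pairwise separated. We include the empty product. For fixed $C=\bigcup_lS_l$, their $L_C$-components form a basis of $L_C$, and their other supports are smaller. By triangularity, these products form a basis of $L$. Also, the maximal supports of $f$ are the maximal sets $C$ that occur in its expansion.

Replace each $b$ in the expansion of $f$ by an indeterminate $t_b$, and call the result $[f]$. The map $f\mapsto[f]$ is linear and injective. It satisfies $[fg]=[f][g]$ when $f$ and $g$ involve separated sets. Separated sets share no hidden variable, so $\mathbb Ef$ is the value of $[f]$ at $t_b=\mathbb Eb$.

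If $C$ is computable, then $[e_C(\varphi)]$ contains only visible indeterminates. This follows by induction on $|C|$. For connected $C$, use Lemmas 4(b) and 1(b). For disconnected $C$, factor each summand of $e_C(\varphi)$ over the C-components. Every $A\in\mathcal A$ is computable, so the data are functions of the visible coordinates.

*Models fill an open set of coordinates.* Let $\kappa$ range over the monomials $\prod_{i\in S}\eta_{i,\alpha_i}$ with $S$ connected, and write $S_\kappa=S$. Choose a spanning tree of bidirected arcs on each $S_\kappa$. On each arc $e$ of that tree, put an independent uniform sign $\sigma_{\kappa,e}$. The hidden variable on an arc is the collection of its signs. Set

$$\eta_{i,\alpha}=\sum_{\kappa\text{ containing }\eta_{i,\alpha}}c_{\kappa,i}\prod_{e\text{ at }i\text{ in the tree of }\kappa}\sigma_{\kappa,e},\qquad \tau_\kappa=\prod_{i\in S_\kappa}c_{\kappa,i}.$$

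Small constants $c_{\kappa,i}$ give strictly positive tables. Every sufficiently small vector $\tau$ arises from such constants.

Expand a monomial of $L$ using this formula, so that each of its vertices selects one $\kappa$. If some $\kappa$ is selected by a nonempty proper subset of $S_\kappa$, then the sign on some tree arc occurs exactly once. That term has mean zero. Every other term equals the product of $\tau_\kappa$ over the selected $\kappa$. Hence

$$(t_b)_{b\in\mathcal B_S}=\Lambda_S\,(\tau_\kappa)_{S_\kappa=S}+\text{a polynomial in }(\tau_\kappa)_{S_\kappa\subsetneq S},$$

where $\Lambda_S$ is invertible by the choice of $\mathcal B_S$. This triangular map is a homeomorphism. So the vectors $t$ attained by models contain an open box.

*Reduction to lowest terms.* On that box, $[f_1]/[f_0]$ depends only on the visible coordinates. Write $[f_\varepsilon]=a_\varepsilon\tilde g$ with $a_0,a_1$ coprime, taking $a_0=1$ if $f_1=0$. For a derivative $\partial$ in a non-visible coordinate, we obtain the polynomial identity $a_0\,\partial a_1=a_1\,\partial a_0$. Thus $a_0$ divides $\partial a_0$, so $\partial a_0=0$, and then $\partial a_1=0$. Both cofactors therefore contain only visible indeterminates.

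Let $e$ be a single vertex or the pair of endpoints of a bidirected arc. For $b\in\mathcal B_S$, give $t_b$ $e$-degree one if $S$ meets $e$, and zero otherwise. A polynomial has the form $[f]$ exactly when all its $e$-degrees are at most one.

Degrees add in products of nonzero polynomials. It follows that $a_\varepsilon=[f_\varepsilon']$ and $\tilde g=[g]$ for elements of $L$, and that no $e$ meets both $J_0$ and $K_0$. This proves property 1, and injectivity gives $f_\varepsilon=f_\varepsilon'g$. Property 2 holds because every maximal support of $f_\varepsilon'$ comes from a product of visible elements. □

**Theorem 1 (necessity)** *If a query is identifiable, then some union of blocks cancels and contains every hedged block.*

*Proof:* Put

$$f_\varepsilon=\sum_vF_\varepsilon(v)\prod_{i\in N}\theta_i(v_i|v_{Pa(i)}). \tag{6}$$

The value of the query is $\mathbb Ef_1/\mathbb Ef_0$. Lemma 5 gives $f_\varepsilon=f_\varepsilon'g$ and sets $J_0,K_0$. Summing out sinks as in Lemma 2 gives

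$$f_\varepsilon=\sum_De_D(\varphi_{\varepsilon,D}),\qquad\varphi_{\varepsilon,D}=c_D\,1_{\{v_W=w\}}\sum_{T:\,D(T)=D}F_\varepsilon^T, \tag{7}$$

where $c_D>0$ counts the assignments to actions outside $Pa(D)$.

The sinks of $D(T)$ lie in $T\cup W$, so $\varphi_{\varepsilon,D}$ is centered. By orthogonality, it is nonzero exactly when $D=D(T)$ for some $T$ active for $F_\varepsilon$. By Lemma 4(a), the maximal supports of $f_\varepsilon$ are the maximal such sets $D$. In particular, $J_0$ and $K_0$ partition $R$.

*Step 1: $D(T)\cap J_0$ is computable for every active $T$.* Let $T$ be active for $F_\varepsilon$, and choose a maximal support $D\supseteq D(T)$ of $f_\varepsilon$. The supports of $f_\varepsilon'g$ are the unions of a support of $f_\varepsilon'$ with a support of $g$. So $D\cap J_0$ is a maximal support of $f_\varepsilon'$, and is computable. Lemma 1(b) now applies to its subset $D(T)\cap J_0$.

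*Step 2: no block meets both $J_0$ and $K_0$.* No bidirected arc joins these sets, by Lemma 5. It remains to consider directed arcs and shared actions.

Suppose $i\to j$, with one endpoint in $J_0$ and the other in $K_0$. Choose $\varepsilon$ such that $j$ occurs in $f_\varepsilon$. Of the two factors $f_\varepsilon'$ and $g$, the one containing $j$ involves some row of $j$. Let $a$ be the value of $i$ in that row.

For any $b\ne a$, set every row of $\theta_i$ to $\delta_b$. By (6), $f_\varepsilon$ then no longer involves the chosen row of $j$. The factor containing $j$ is unchanged, so the other factor must become zero.

If $j\in K_0$, we can make this argument with $\varepsilon=0$. If $j\in J_0$, the factor that becomes zero is $g$. In both cases $f_0$ becomes zero. Substitute positive tables at all other vertices. Since $F_0\ge0$, we conclude that $F_0$ vanishes on $\{v_i=b\}$. This holds for all $b\ne a$, so $i$ is pinned, and the arc was deleted when the blocks were formed.

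Next, suppose an action $k$ has children in both $J_0$ and $K_0$. By (6), all rows used in one monomial of $f_\varepsilon$ agree on the value of $k$. The product of any monomial of $f_\varepsilon'$ with any monomial of $g$ occurs in $f_\varepsilon$. Comparing the two sides, we see that all rows of children of $k$ occurring in $f_0$ or $f_1$ give $k$ one common value $a$.

For each $D$ with $k\in Pa(D)$, split $\varphi_{\varepsilon,D}$ into its parts on $\{x_k=a\}$ and $\{x_k\ne a\}$. Both parts are centered. If the second part is ever nonzero, take a maximal $D$ for which it is. By Lemma 4(a), that part contributes a monomial with support $D$ that uses a row with $x_k\ne a$. No other term of (7) contains this monomial, which is a contradiction. So all second parts vanish, and by orthogonality $k$ is frozen at $a$.

This completes Step 2. Let $J$ and $K$ be the unions of the blocks meeting $J_0$ and $K_0$, respectively. By Step 1, $K$ contains every hedged block.

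*Step 3: $K$ cancels.* For a union of blocks $B$, take the space $\mathcal N_B$ from Section 6. Its definition and (5) are valid for any reference measures. Define a linear map on it by

$$\lambda_B(\psi)=\sum_{v_{B\setminus W}}\psi(v)\prod_{i\in B\cap N}\theta_i(v_i|v_{Pa(i)}),$$

with pinned and frozen values substituted. By (5), $\lambda_{J\cup K}=\lambda_J\otimes\lambda_K$.

This map is injective. Indeed, summing out sinks writes $\lambda_{J\cup K}(\psi)$ as $\sum_De_D(\varphi_D)$. Here $\varphi_D$ is a positive multiple of $\sum_{D(T)=D}\Pi_T\psi$, multiplied by the indicator of the pinned and frozen values in $D\cup Pa(D)$. These functions are centered, and one of them is nonzero if $\psi\ne0$. Lemma 4(a) gives injectivity. Hence $\lambda_J$ and $\lambda_K$ are injective as well, and have linear left inverses $\rho_J$ and $\rho_K$.

Apply Lemma 2(b) to models whose tables are positive and nonrandom. Such tables form an open set, so we obtain the polynomial identity $\lambda_{J\cup K}(\bar F_\varepsilon)=c\,f_\varepsilon$, with $c>0$ independent of $\varepsilon$. Applying $\rho_J\otimes\rho_K$ gives

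$$\bar F_\varepsilon=c\,\rho_J(f_\varepsilon')\,\rho_K(g).$$

Thus $K$ cancels, and the finite case is proved.

*Step 4: general state spaces.* For each variable, choose an increasing sequence of finite partitions generating its $\sigma$-algebra. Start with at least two cells of positive measure, and let each action value and each pinned value be a cell. At each level, absorb null cells into a cell of positive measure.

Let $F_\varepsilon^{(n)}$ be the conditional expectation of $F_\varepsilon$ given the product partition at level $n$. These functions form a finite query, and converge to $F_\varepsilon$ in $L^2$.

A model on the cells lifts to a model on the original spaces, with densities constant on cells. The lift preserves the value of the query and preserves equality of data. So every one of the finite queries is identifiable.

For large $n$, the pinned set is exactly $W$. Indeed, for $i\in N_0$, the marginal of the measure $F_0\,d\mu$ on coordinate $i$ is not concentrated at a point, so it eventually charges two cells.

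Conditional expectation on the cells commutes with each $M_i$, and with restriction to pinned values and action values. A zero function remains zero at every level, while a nonzero function is nonzero at all large levels. Only finitely many such conditions define the active sets and frozen actions. Hence, for large $n$, the finite query has the same active sets, frozen actions, blocks and hedged blocks as the original query. Its reduced weights converge to $\bar F_\varepsilon$ in $L^2$.

By the finite case, one union $K$ containing all hedged blocks cancels for infinitely many $n$. Cancellation says that the pair of reduced weights is a tensor of rank at most one in

$$\big(\mathbb R^2\otimes L^2(J\setminus W)\big)\otimes L^2(K\setminus W).$$

Such tensors form a closed set. Therefore $K$ cancels for the original query. □
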